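# Deterministic Equilibrium Computation Can Require Almost Every Payoff

Claude

*Autonomous unpublished manuscript*

## Abstract

When payoffs come from a simulator, one would like to approximate an equilibrium while leaving part of the payoff matrix unsimulated. Lanier, Farmer and Vorobeychik do this by predicting the skipped payoffs, and argue that random exploration is necessary. Their argument needs a column that is never touched, and the deterministic lower bound of Fearnley and Savani covers less than a quarter of the matrix. We prove that almost the whole matrix is needed. For every $\gamma\in(0,1)$ there is a small constant $\varepsilon>0$ such that, for large $n$, every deterministic rule that skips $n^{1+\gamma}$ cells has exploitability above $\varepsilon$ on some $n\times n$ general-sum game with payoffs in $[0,1]$. This holds with a noiseless simulator and a predictor that is exact on all but a constant number of cells per row. Neither determinism nor general-sum payoffs can be dropped. At the same budget a randomized rule has expected exploitability $O(n^{-(1-\gamma)/2})$. In constant-sum games, the best deterministic guarantee on the duality gap from a fraction $\rho$ of the cells tends to $1-\rho$.

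## 1 Introduction

In a simulation-based security game, learning what a defender policy earns against an attacker policy means running a simulator. With $n$ policies per side there are $n^2$ such cells, and an analyst wants a nearly unexploitable pair of mixtures without paying for all of them.

Lanier, Farmer and Vorobeychik [1] propose Regret-Weighted Payoff Sampling, which simulates some cells and fills the rest from a learned surrogate. Some cells are chosen at random. To justify this, their theorem on the necessity of exploration states that a deterministic rule can fail at every budget below the size of the matrix, by a gap that depends on the instance. The proof hides a strong attacker strategy in a column the rule never touches, enlarging the pool if necessary. On a fixed pool, however, $n$ cells can touch every column.

This leaves open what a deterministic rule can guarantee with a large budget. One might expect that simulating 99% of the cells gives exploitability of about 1%, and that the guarantee improves steadily as the matrix fills. We show that this is true of constant-sum games and false of general-sum games. Throughout, payoffs lie in $[0,1]$ and simulation is noiseless. We make three contributions.

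1. **A lower bound at almost full budget.** For each $\gamma\in(0,1)$ and large $n$, a deterministic rule with budget $n^2-n^{1+\gamma}$ has worst-case exploitability above a constant depending only on $\gamma$ (Theorem 1). Since $2n-1$ cells already guarantee $1/2$ [2], all the budget in between improves the guarantee by at most a constant factor.
2. **A randomized rule that escapes it.** One uniform draw from $t$ options lets a rule skip $\lfloor n/t\rfloor^2$ cells of any game, with expected exploitability at most $4/t$ (Theorem 2).
3. **The exact trade-off in constant-sum games.** With a fixed fraction $\rho$ of the cells, the optimal worst-case duality gap of deterministic rules is $1-\rho+o(1)$ (Theorem 3).

## 2 Related Work

Fearnley, Gairing, Goldberg and Savani [2] show that a deterministic algorithm needs all $n^2$ payoffs to find an exact equilibrium. The closest result to ours is by Fearnley and Savani [3], who show that exploitability $1/2-\eta$ requires $\eta n^2/2$ deterministic queries, even in constant-sum games. At sufficiently small constant accuracy we raise the required fraction to $1-n^{\gamma-1}$. By Theorem 3, no constant-sum construction can do this.

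For randomized algorithms, Göös and Rubinstein [4] prove a lower bound of $n^{2-o(1)}$ at small constant accuracy. Zero-sum games need only $O(n\log n/\varepsilon^2)$ randomized queries [5]. By Theorem 2, no bound that applies to randomized algorithms can reach ours.

Our construction uses several known ideas. Hiding a fixed point at the end of a path goes back to Hirsch, Papadimitriou and Vavasis [6] and underlies [4, 7]. Our payoff field along the path is modelled on the maps without approximate fixed points of Lin and Sternfeld [8]. We copy vectors by quadratic imitation [7, 9], merge many agents into two by matching pennies [10], and represent sparse vectors by Reed–Solomon sketches, in the spirit of [11, 12].

The additional step is to store the path in whichever few cells of a row the rule leaves for last, in a form that the equilibrium conditions can decode. This resembles coding for memories with defective cells [13].

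## 3 Method

### 3.1 Preliminaries and problem statement

A game is a pair $D,A\in[0,1]^{n\times n}$, with rows for the defender and columns for the attacker. The regrets of a mixed profile $(p,q)$ are
$$\max_i(Dq)_i-p^\top Dq\qquad\text{and}\qquad\max_j(p^\top A)_j-p^\top Aq.$$
Their maximum is the *exploitability*, and a profile with exploitability at most $\varepsilon$ is an *$\varepsilon$-equilibrium*. When $A_{ij}=1-D_{ij}$ the game is *constant-sum*, and the sum of the regrets is the *duality gap*. A profile is *$\xi$-well-supported* if every action played with positive probability is within $\xi$ of a best response.

A *rule* with budget $B$ adaptively simulates at most $B$ cells, learns both payoffs of each exactly, and returns a profile. Its computation is unrestricted, so it may train any surrogate on the cells it has seen.

A *subdistribution* is a nonnegative vector with sum at most one. We write $y(S)=\sum_{j\in S}y_j$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

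### 3.2 The hard games

Each player has $N=n-\lfloor n^{\gamma/2}\rfloor$ *main* strategies, and the rest are auxiliary. Some main rows form a hidden path $v_0=1,v_1,\dots,v_k$ without repetitions. Each of them stores its neighbours' names in a few attacker payoffs. The auxiliary strategies read these names and push the defender along the path.

Fix $\gamma\in(0,1)$ and let $n$ be large. The following constants, defined in order, depend only on $\gamma$:
$$R=30,\quad d=\lceil1000/\gamma\rceil,\quad L=10^7d,\quad \delta_1=\frac{10^{-10}}{12R},\quad \delta_2=\frac{\delta_1^2}{12R},\quad K=\lceil4L/\delta_2\rceil,$$
$$R'=RKL,\quad \tau=\frac{\delta_2}{8LR'},\quad \delta_3=\frac{(\tau/4)^2}{12R'},\quad d'=dR',\quad L'=\lceil4d'/\tau\rceil.$$
The construction has four steps.

**First, we name the strategies.** Let $b,b'$ be the least powers of two with $b^d\ge n$ and $(b')^{d'}\ge n$. Evaluating distinct polynomials of degree below $d$ at $L$ points gives maps $E_1,\dots,E_L:[n]\to\mathbb F_b$ such that two distinct indices agree under fewer than $d$ of them. We call $\ell\in[L]$ a *layer*. In the same way, take $F_1,\dots,F_{L'}:[n]\to\mathbb F_{b'}$ with fewer than $d'$ agreements.

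A *triple* is an element of $(\mathbb F_b\cup\{\bot\})^3$. The triple of $v_t$ in layer $\ell$ is
$$\bigl(E_\ell(v_{t-1}),\,E_\ell(v_t),\,E_\ell(v_{t+1})\bigr),$$
with $\bot$ for a missing neighbour. Put $r=b^4$. There are at most $r$ triples, so we identify them with distinct slopes of lines in $\mathbb F_r^2$.

**Second, we store the triples.** A slope is recorded by marking $K$ columns whose images lie on a line of that slope. The following lemma shows that any $r^5$ columns leave room to do this in almost all layers at once.

**Lemma 1 (Writing in leftover cells).** *For large $n$ there are maps $\pi_1,\dots,\pi_L:[n]\to\mathbb F_r^2$ with the following property. For every $S\subseteq[n]$ with $|S|\ge r^5$, one can declare at most $2d$ layers spoiled so that, for every unspoiled layer $\ell$ and every slope, there are a line $\Lambda$ of that slope and a set $J\subseteq S$ of size $K$ such that*

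1. *$\pi_\ell$ maps $J$ injectively into $\Lambda$;*
2. *in every other unspoiled layer, no line contains the images of three elements of $J$.*

To *write* a path row $v$ into a set $S$ of main columns, apply the lemma with the triples of $v$ as slopes. This gives $\Lambda_{v,\ell}$ and $J_{v,\ell}$ for each layer unspoiled for $v$. Set
$$W_{vj}=\frac{|\{\ell: j\in J_{v,\ell}\}|}{2KL}.$$
Rows off the path have $W_{ij}=0$. Every row of $W$ has at most $KL$ nonzero entries and sum at most $1/2$. Distinct lines share at most one point, so if $\ell$ is unspoiled for $v$, every line $\Lambda$ satisfies
$$\bigl|\,2L\,W_v(\pi_\ell^{-1}\Lambda)-\mathbf 1[\Lambda=\Lambda_{v,\ell}]\,\bigr|\le 2L/K\le\delta_2/2.\tag{1}$$

**Third, we define a payoff field on the path.** For a subdistribution $x$ on main rows, abbreviate $x_{v_t}$ to $x_t$, with $x_{-1}=x_{k+1}=0$. Let $\kappa=\max_t(x_t+x_{t-1})$, and let $g$ be $16\kappa-14$ clipped to $[-2,2]$. Row $v_t$ has field value
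$$u_t=x_t+g^+x_{t-1}+g^-x_{t+1}+(3/4-\kappa)^+\mathbf 1[t=0],\tag{2}$$
and rows off the path have value zero. Concentrated mass is pushed forward and dispersed mass is pulled back. For every subdistribution,
$$\max u\ge\max(\kappa/2,\;3/4-\kappa)\ge1/4.\tag{3}$$

The same formula makes sense within one layer. For a subdistribution $z$ on triples and $a\in\mathbb F_b$, let $z_1(a),z_2(a),z_3(a)$ be the masses of triples with $a$ in the first, second and third position. Put $\kappa=\max_a(z_2(a)+z_3(a))$, define $g$ as before, and set
$$U^\ell_a(z)=z_2(a)+g^+z_3(a)+g^-z_1(a)+(3/4-\kappa)^+\mathbf 1[a=E_\ell(1)].$$
These numbers are nonnegative and sum to at most $4$ over $a$. In the $\ell_1$ norm, $\kappa$ is $2$-Lipschitz and $g$ is $32$-Lipschitz, so each $U_a^\ell$ is $71$-Lipschitz.

**Finally, we assemble two teams of agents.** An *$(s,\delta)$-reader* on a set $\Omega$ is an agent whose actions are the subdistributions $z$ on $\Omega$ with at most $s$ nonzero entries, all multiples of $\delta$. Its payoff is $2\langle z,\sigma\rangle-\|z\|_2^2$, where the *signal* $\sigma$ is linear in the mixed action of an opposing agent.

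The defender's team has three kinds of agent.

- The *selector* plays a main row or idles. Its weights on main rows are $x$.
- *Counter* $h\in[L']$ is an $(R',\delta_3)$-reader on $\mathbb F_{b'}$ with signal $\sigma_a=y(F_h^{-1}a)$, where $y$ is defined below. Call its random action $c^h$.
- *Decoder* $\ell\in[L]$ is an $(R,\delta_2)$-reader on the lines whose slopes are triples, with signal $\sigma_\Lambda=2L\,y(\pi_\ell^{-1}\Lambda)$.

The attacker's team has two kinds.

- The *searcher* plays a main column or idles. Its weights on main columns are $y$.
- *Relay* $\ell\in[L]$ is an $(R,\delta_1)$-reader on triples. Its signal at a triple is the expected mass that decoder $\ell$'s action puts on lines of that slope. Call its random action $z^\ell$.

Idling pays the selector $1/5$ and the searcher $\tau$. Main row $i$ and main column $j$ pay them, respectively,
$$P_i=\frac1L\sum_\ell\mathbb E\,U^\ell_{E_\ell(i)}(z^\ell)\qquad\text{and}\qquad w_j-\hat y_j,$$
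where
$$w=W^\top x,\qquad \hat y_j=\frac1{L'}\sum_h\mathbb E\,c^h_{F_h(j)}.$$

Add one-action agents with zero payoff so that both teams have $m=1+L+L'$ agents, and number each team from $1$ to $m$. The payoff of an action $a$ is a sum, over opposing agents, of terms $\mathbb Ef(a,a')$, where $a'$ is that agent's action. Here $|f|\le M$ for a constant $M\ge1$.

Each player's pure strategies are the actions of all its agents. Put $\mu=\delta_3/(12m^2M^2)$. For a row $a$ of agent $\alpha$ and a column $a'$ of agent $\beta$, set
$$D_{aa'}=\frac{2+\mathbf 1[\alpha=\beta]+\mu f(a,a')}4,\qquad A_{aa'}=\frac{2-\mathbf 1[\alpha=\beta]+\mu f(a',a)}4.\tag{4}$$
The readers have $O(r^{2R}+(b')^{R'})=O(n^{\gamma/4})$ actions in total. We duplicate the idle actions to make the game exactly $n\times n$.

The game with $W=0$ is the *default game*, and it does not depend on the path. A hard game differs from it only in attacker payoffs, in at most $KL$ cells per row.

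## 4 Theory: a Lower Bound at Almost Full Budget

We show that every approximate equilibrium of a hard game identifies the end of the path, and then that an adversary can keep the end undecided. Proofs not given here, including that of Lemma 1, are in the appendix.

### 4.1 The field rests only at the end

**Lemma 2 (No resting point on the way).** *Let $x$ be a probability vector on the path. If $u_t\ge\max u-1/100$ whenever $x_t>0$, then $x_k=1$.*

*Proof.* Put $\lambda=\max u$. By (3), every support point has $u_t\ge0.96\lambda$.

Suppose $\kappa\le3/4$, so $g=-2$. The last support point $t$ is not $0$, since otherwise $\kappa=1$. Hence $x_t=u_t\ge0.96\lambda$ and $u_{t-1}\ge2x_t>\lambda$, a contradiction. So $\kappa>3/4$, and the last term of (2) vanishes.

Suppose $g\ge0$, and let $t$ be the first support point. If $t=k$ we are done. Otherwise $x_t=u_t\ge0.96\lambda$ and $x_{t+1}+gx_t\le\lambda$. This forces $g<2$, so $\kappa<1$, and there is a first support point $t'\ge t+2$. The weight $x_{t'-1}$ is either $x_{t+1}$ or zero, so it is at most $\lambda-gx_t$. Therefore
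$$x_{t'}\ge0.96\lambda-g(\lambda-gx_t)\ge0.96\lambda-\frac{\lambda^2}{4x_t}\ge\frac{2\lambda}3.$$
Any two consecutive positions miss $t$ or $t'$, so $\kappa\le1-2\lambda/3$. Every weight is at most $\lambda$, so $\kappa\le2\lambda$. Together these give $\kappa\le3/4$, a contradiction.

If $g<0$, then $\kappa<7/8$. Let $t$ be the last support point and $t'$ the last one with $t'\le t-2$, which exists because $\kappa<1$. The same calculation, with the path reversed and $|g|$ in place of $g$, gives the same contradiction. ∎

### 4.2 Equilibria of the hard games

Two standard arguments connect the bimatrix game to the field.

**Lemma 3 (Readers).** *Suppose an $(s,\delta)$-reader has $\|\sigma-z^*\|_\infty\le\delta$ for a subdistribution $z^*$ with at most $s$ nonzero entries. Then every action within $\delta$ of a best response satisfies $\|z-z^*\|_1\le\sqrt{12s\delta}$.*

**Lemma 4 (Merging).** *Let $\varepsilon=(\mu\delta_3/(24m))^2$. If the selector plays row $v$ with probability one in every $\delta_3$-well-supported profile of the agents, then every $\varepsilon$-equilibrium of (4) has $p_v\ge1/(2m)$.*

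**Proposition 1 (Equilibria reveal the end).** *Take any path, and write each of its rows into any set of at least $r^5$ main columns. With $\varepsilon$ as in Lemma 4, every $\varepsilon$-equilibrium of the resulting game has $p_{v_k}\ge1/(2m)$.*

*Proof.* Fix a $\delta_3$-well-supported profile of the agents. By Lemma 4 it suffices to show that the selector plays $v_k$ with probability one.

*The selector plays at most $R$ main rows.* A played row has $P_i\ge1/5-\delta_3\ge1/6$. For any $31$ rows, $E_\ell$ is injective on them in all but at most $465d$ layers. Their values $U^\ell_{E_\ell(i)}$ sum to at most $4$ in an injective layer, and to at most $124$ in any layer. Their payoffs therefore sum to at most $4+124\cdot465d/L<31/6$, so they cannot all be played. In particular, $w$ has at most $R'$ nonzero entries.

*The searcher reproduces $w$.* A played main column has
$$w_j-\hat y_j\ge\tau-\delta_3\ge\tau/2.\tag{5}$$
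It thus has $w_j>0$, so $y$ has at most $R'$ nonzero entries. By Lemma 3, every played counter action is within $\tau/4$ of its signal. The average of $y(F_h^{-1}F_h(j))$ over $h$ lies between $y_j$ and $y_j+d'/L'\le y_j+\tau/4$. Hence $|\hat y_j-y_j|\le\tau/2$ for all $j$.

With (5), this gives $y\le w$ entrywise. Since $w$ sums to at most $1/2$, the searcher idles with positive probability. So $w_j-\hat y_j\le\tau+\delta_3$ for every $j$, and $w_j-y_j\le2\tau$. Consequently
$$2L\|y-w\|_1\le4LR'\tau=\delta_2/2.\tag{6}$$

*Most relays recover the triples.* Let $I$ be the set of played rows on the path, and let $\ell$ be unspoiled for every row of $I$. By (1) and (6), the signal of decoder $\ell$ is within $\delta_2$, entrywise, of $\sum_{v\in I}x_ve_{\Lambda_{v,\ell}}$, where $e$ denotes a unit vector. By Lemma 3, its played actions are within $\delta_1$ of this vector in $\ell_1$.

Let $z^{*\ell}$ be obtained by placing mass $x_v$ on the layer-$\ell$ triple of each $v\in I$. The signal of relay $\ell$ is then within $\delta_1$ of $z^{*\ell}$. Applying Lemma 3 again, every action it plays satisfies $\|z-z^{*\ell}\|_1\le10^{-5}$.

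*The selector is paid the field.* Fix a main row $i$. The set consisting of $i$, $v_0$, $I$ and the path neighbours of $I$ has at most $92$ elements. If $E_\ell$ is injective on it, the definitions give $U^\ell_{E_\ell(i)}(z^{*\ell})=u(i)$, where $u(i)$ is the field value of row $i$. At most $\binom{92}2d+2dR\le5000d$ layers are non-injective on this set or spoiled for a row of $I$. Therefore
$$|P_i-u(i)|\le71\cdot10^{-5}+4\cdot5000d/L\le1/300.$$

By (3), some main row pays at least $1/4-1/300$, so the selector neither idles nor plays off the path. Every played row has field value within $2/300+\delta_3\le1/100$ of the maximum. Lemma 2 completes the proof. ∎

### 4.3 Finite-budget lower bound

**Theorem 1 (Almost every cell is needed).** *For every $\gamma\in(0,1)$ there are constants $\varepsilon>0$ and $C$ such that the following holds for all large $n$. Every deterministic rule with budget at most $n^2-n^{1+\gamma}$ returns a profile of exploitability above $\varepsilon$ on some $n\times n$ game with payoffs in $[0,1]$. That game differs from a default game, which the rule may know, in at most $C$ attacker payoffs per row and in no defender payoff.*

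*Proof.* Take $\varepsilon$ from Lemma 4 and $C=KL$. Call a main row *open* while more than $r^5$ of its main cells are unsimulated. The adversary keeps a path whose last row, the *head*, is open and unwritten. Initially the path is just $v_0$. It acts as follows.

1. It answers each query from (4), taking $W$ to be zero on unwritten rows.
2. When a row other than the head ceases to be open, it leaves that row off the path for good.
3. When the head ceases to be open, it appends any open row as the new head. It then writes the old head, whose neighbours are now fixed, into that row's $r^5$ unsimulated main cells.

Writing changes only unsimulated cells, so all earlier answers remain correct.

At least $n^{1+\gamma}$ cells are unsimulated at all times. At most $2n^{1+\gamma/2}$ of them lie in auxiliary rows or columns, and at most $nr^5=O(n^{1+\gamma/50})$ are main cells of rows that are not open. So at least $n^\gamma/2$ rows are always open, and step 3 is always possible.

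When the rule returns $(p,q)$, choose an open row $v$, other than the head, with $p_v<1/(2m)$. Append it to the path, and write the last two path rows into their unsimulated main cells. The resulting game agrees with every answer, so the rule returns $(p,q)$ on it. By Proposition 1 this is not an $\varepsilon$-equilibrium. ∎

The default game can be read as a surrogate that is exact on all but an $O(1/n)$ fraction of the cells. The theorem also applies to the coverage iteration of [1], when its solver and surrogate are deterministic. Its worst-case bound of $n^2$ cells cannot be lowered by $n^{1+\gamma}$, even if it stops as soon as it can certify exploitability $\varepsilon$.

### 4.4 Both hypotheses are needed

A single random choice defeats the adversary.

**Theorem 2 (One random draw).** *For every integer $2\le t\le n$ there is a rule that makes one uniform draw from $[t]$, skips $\lfloor n/t\rfloor^2$ cells, and has expected exploitability at most $4/t$ on every $n\times n$ game with payoffs in $[0,1]$.*

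Taking $t=\lfloor n^{(1-\gamma)/2}/2\rfloor$ gives expected exploitability $O(n^{-(1-\gamma)/2})$ within the budget of Theorem 1.

In constant-sum games, even a deterministic guarantee improves in proportion to the budget.

**Theorem 3 (Constant-sum trade-off).** *Fix $\rho\in(0,1)$. Over $n\times n$ constant-sum games with payoffs in $[0,1]$, the optimal worst-case duality gap of deterministic rules with budget $\rho n^2$ tends to $1-\rho$ as $n\to\infty$.*

Exploitability lies between half the duality gap and the whole of it, so its optimal value is between $(1-\rho)/2-o(1)$ and $1-\rho+o(1)$.

## 5 Conclusion

In large general-sum games, a deterministic rule cannot skip any fixed fraction of the payoff matrix and still guarantee a sufficiently small constant exploitability. The constant does not depend on the fraction skipped. Randomized rules can skip a fixed fraction at any fixed accuracy, and so can deterministic rules in constant-sum games.

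The lower bound is asymptotic and its constant is very small, so it does not describe the pool sizes in the experiments of [1]. We do not know whether the $n^{1+\gamma}$ skipped cells can be reduced to a single cell at constant accuracy.

## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** Call a subset of $\mathbb F_r^2\times\mathbb F_r^2$ *thin* if it has at most $r^{7/2}$ elements. Choose all values $\pi_\ell(j)$ independently and uniformly.

Fix $d$ disjoint pairs of layers, and a thin set for each pair. A given column is mapped into all $d$ thin sets with probability at most $r^{-d/2}\le n^{-2}$. The probability that at least $r^4$ columns are so mapped is at most $n^{r^4}n^{-2r^4}=n^{-r^4}$. There are at most $L^{2d}2^{dr^4}$ choices of pairs and sets. For large $n$ we can therefore fix maps under which every such choice captures fewer than $r^4$ columns.

Now take $S$. While some pair of unspoiled layers maps at least a $1/L$ fraction of $S$ into a thin set, replace $S$ by that part and spoil both layers. After $d$ steps at least $r^5/L^d\ge r^4$ columns would remain, which is impossible. So the process stops with $S$ nonempty and fewer than $2d$ layers spoiled.

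Fix an unspoiled layer $\ell$. Call a point $c\in\mathbb F_r^2$ *poor* if its fibre $S\cap\pi_\ell^{-1}(c)$ can be covered by preimages of lines, using at most $K^2$ lines from each other unspoiled layer. Otherwise call it *rich*.

Suppose at most $Kr$ points are rich. For each other unspoiled layer $\ell'$, let $B_{\ell'}$ consist of the pairs $(c,c')$ in which either $c$ is rich, or $c$ is poor and $c'$ lies on one of its covering lines in layer $\ell'$. Then $|B_{\ell'}|\le(K+K^2)r^3$, so $B_{\ell'}$ is thin for large $n$. Every $j\in S$ has $(\pi_\ell(j),\pi_{\ell'}(j))\in B_{\ell'}$ for some $\ell'$. One of these sets thus captures at least a $1/L$ fraction of $S$, contrary to the stopping condition.

So more than $Kr$ points are rich, and one of the $r$ lines of the prescribed slope contains $K$ rich points. Pick one column from each of their fibres in turn. In each other unspoiled layer, avoid one fixed line through the image of the first pick, and every line through the images of two earlier picks. This excludes at most $K^2$ lines per layer, so richness leaves a choice. In each such layer the images are distinct and no three are collinear. ∎

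**Proof of Lemma 3.** The payoff of $z$ equals
$$\|z^*\|_2^2-\|z-z^*\|_2^2+2\langle z,\sigma-z^*\rangle,$$
and the last term has absolute value at most $2\delta$. Rounding $z^*$ down to multiples of $\delta$ gives an action at squared distance at most $\delta$. An action within $\delta$ of a best response therefore has $\|z-z^*\|_2^2\le6\delta$. The difference has at most $2s$ nonzero entries, and Cauchy–Schwarz gives the claim. ∎

**Proof of Lemma 4.** In an $\varepsilon$-equilibrium, each player puts mass at most $\sqrt\varepsilon$ on strategies more than $\sqrt\varepsilon$ below a best response. Delete these and renormalize. Every pure strategy's payoff moves by at most $\sqrt\varepsilon$, so the new profile is $3\sqrt\varepsilon$-well-supported. Multiply all payoffs by $4$. The tolerance becomes $12\sqrt\varepsilon=\mu\delta_3/(2m)\le\mu M$.

Let $\bar p_\alpha,\bar q_\beta$ be the masses that the new profile gives to the agents, and put $\omega=3\mu M=\delta_3/(4m^2M)$. By (4),
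$$\bar p_\alpha>0\ \Rightarrow\ \bar q_\alpha\ge\max\bar q-\omega,\qquad \bar q_\beta>0\ \Rightarrow\ \bar p_\beta\le\min\bar p+\omega.$$
For $\alpha$ maximizing $\bar p_\alpha$, the first implication gives $\bar q_\alpha>0$, and the second then gives $\max\bar p\le\min\bar p+\omega$. So every $\bar p_\alpha$ is positive, and the first implication gives $\min\bar q\ge\max\bar q-\omega$. All masses are thus within $\omega$ of $1/m$.

Let each agent play its conditional distribution. A row of agent $\alpha$ earns $2+\bar q_\alpha+(\mu/m)(V+\theta)$, where $V$ is that action's payoff in the game of agents and $|\theta|\le m^2\omega M=\delta_3/4$. Each played action is therefore within $\delta_3/2+2\cdot\delta_3/4=\delta_3$ of its agent's best response. The same holds for columns.

By hypothesis the selector now plays only $v$. In the original profile, $p_v\ge(1-\sqrt\varepsilon)(1/m-\omega)\ge1/(2m)$. ∎

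**Proof of Theorem 2.** Fix $t$ disjoint subsets of $[n]$, each of size $\lfloor n/t\rfloor$, and draw one of them, $S$, uniformly. Simulate every cell outside $S\times S$. If both supports of a profile avoid $S$, all its played rows and columns are fully simulated, so its exploitability is known. This is the coverage principle used in [1]. Return the least exploitable such profile.

Fix an exact equilibrium $(p,q)$, independently of the draw, and move its mass on $S$ to strategies outside $S$. The defender's regret becomes at most $p(S)+2q(S)$, and the attacker's at most $q(S)+2p(S)$. The returned profile therefore has exploitability at most $2(p(S)+q(S))$, whose expectation is at most $4/t$. ∎

**Proof of Theorem 3.** The lower bound retunes the adversary of [3]. Fix $\rho'\in(\rho,1)$. Answer $D_{ij}=1$ to the first $\lfloor\rho'n\rfloor$ cells simulated in each row, and $0$ to later ones. At least $(1-\rho/\rho')n$ rows never receive a zero. One of them has weight $O(1/n)$ in the returned $p$. Complete that row with ones, and all other unsimulated cells with zeros.

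Then $\max_i(Dq)_i=1$, while averaging over columns gives $\min_j(p^\top D)_j\le\rho'+O(1/n)$. The duality gap is at least $1-\rho'-O(1/n)$, and $\rho'$ can be arbitrarily close to $\rho$.

For the upper bound, fix $\delta\in(1-\rho,1)$. An $n\times n$ matrix with independent, centred entries in $[-1,1]$ has operator norm $O(\sqrt n)$ with high probability [14, Theorem 4.4.5]. We can therefore fix a zero-one matrix $G$ with $\|G-\delta\mathbf 1\mathbf 1^\top\|=O(\sqrt n)$. Simulate the $(1-\delta)n^2+O(n^{3/2})$ cells where $G$ is zero.

Next run multiplicative weights for both players for $T=\lceil n^{1/8}\rceil$ rounds. Its mixtures are deterministic, and its average regret is $O(\sqrt{\log n/T})$ against any sequence of payoff vectors in $[0,1]^n$ [15].

In round $t$, with mixtures $p_t,q_t$, simulate every row and column of weight above $n^{-3/4}$. These steps cost $O(n^{15/8})$ cells in total, so the budget is respected for large $n$. Let $\overline D_t$ and $\underline D_t$ fill the remaining cells with $1$ and $0$, respectively. Give the defender the gains $\overline D_tq_t$ and the attacker the losses $p_t^\top\underline D_t$.

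Let $\tilde p_t,\tilde q_t$ keep only the weights that are at most $n^{-3/4}$. Both have Euclidean norm at most $n^{-3/8}$, so
$$p_t^\top(\overline D_t-\underline D_t)q_t\le\tilde p_t^\top G\tilde q_t\le\delta+O(n^{-1/4}).$$
Return the time averages $p,q$. Since $\underline D_t\le D\le\overline D_t$, the two regret bounds give
$$\max_i(Dq)_i-\min_j(p^\top D)_j\le\frac1T\sum_tp_t^\top(\overline D_t-\underline D_t)q_t+o(1)\le\delta+o(1).$$
Letting $\delta$ decrease to $1-\rho$ completes the proof. ∎
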